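# Beyond Parametric Priors: Learning Deep Invertible Generators at Rate 1/n

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees that a deep generative model recovers its latent variables usually require side information or a parametric prior, and most of them concern the population distribution only. We consider the model $X=f(Z)$, where $f$ is an invertible leaky ReLU network of any depth and $Z$ has an unknown density that is only assumed continuous and positive. Under an explicit transversality condition, which almost every network satisfies, we show that the law of $X$ determines $f$ up to an affine change of the latent variable. We then prove that a maximum likelihood estimator recovers $f$, up to this change, at rate $1/n$. The rate is minimax optimal, has no logarithmic factor, and does not depend on the smoothness of the prior. When the slopes of the activations are unknown, all parameters retain this rate except the slopes of the layer next to the latent variable. For a $\beta$-Hölder prior, their optimal rate is $n^{-\beta/(2\beta+1)}$ in every dimension.

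## 1 Introduction

A generative model is often fitted in the hope that its latent variables will mean something. This requires that two models with the same distribution have essentially the same latent variables, and that these variables can be recovered from a finite sample. Both requirements become harder to meet when the prior is learned along with the generator, because a flexible prior can imitate the nonlinearity of the generator. For smooth invertible generators the imitation is perfect: every such generator explains every continuous positive density, given a suitable prior.

In this paper we show that the situation is very different for a standard architecture. Let $d\ge2$. Let $\sigma_a(t)=t$ for $t\ge0$ and $\sigma_a(t)=at$ for $t<0$. We observe independent copies of

$$X=f(Z),\qquad f=B_0\circ\sigma\circ B_1\circ\cdots\circ\sigma\circ B_L. \tag{1}$$

Here the $B_\ell$ are invertible affine maps of $\mathbb R^d$, and each $\sigma$ applies leaky ReLUs with slopes in $(0,1)$ coordinatewise. Such networks, with random weights, are a common test bed for nonlinear independent component analysis (ICA) [7, 20]. The density of $Z$ is continuous, positive and otherwise unknown. Its coordinates may be dependent, and no auxiliary variable is observed.

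The map $B_L$ can be absorbed into the prior, so one can hope to recover $Z$ only up to an affine map. We ask whether this is possible and, if so, at what rate.

**Relations to existing works.** Unconstrained nonlinear ICA is not identifiable [8]. Identifiability can be restored by nonstationarity or auxiliary variables [7, 10], and [12] gives finite-sample bounds in the latter setting. Without side information, the closest result is that of Kivva, Rajendran, Ravikumar and Aragam [11]. They prove affine identifiability for injective piecewise affine decoders with a Gaussian mixture prior. Wu [18] extends this line of work to non-injective and discontinuous decoders. These two papers allow more general decoders than (1), but they rely on the form of the prior and give no rates. Cui and Xu [4] leave the prior unspecified and obtain approximate identifiability for generalized linear decoders as the number of features grows. For one ReLU layer with Gaussian input, [19] estimates the parameters from about $\epsilon^{-2}$ samples. We know of no earlier minimax rate for recovering the latent map of a deep generator with a nonparametric prior.

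Our proofs use several existing ideas.

- First-layer boundaries of a ReLU network are flat, while deeper ones bend in a way that reveals the weights. This underlies the recovery of a network from its input–output map [15, 16]. Generic transversality of these boundaries is studied in [6]. In our problem the inputs are never observed.
- The location of a jump can classically be estimated at rate $1/n$ [2, 9], even in the presence of a nonparametric nuisance [13].
- Jumps of a density are used for identifiability in [1]. There they belong to the prior, and the decoder is smooth.
- We prove our inverse bound by a local estimate followed by a compactness argument, as is done for mixture models in [14, 5].

**Contributions.** We answer both questions for model (1).

1. The generator is identifiable up to an affine map among all transversal networks of any depth. Almost every generator is also identifiable among all networks of its architecture, degenerate ones included (Theorem 2.3).
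2. The *squared* Hellinger distance is bounded below by the *first* power of the parameter distance, uniformly over the prior (Theorem 3.1).
3. A maximum likelihood estimator (MLE) has error $O(1/n)$ with exponential tails, without knowing the depth. If each observation is moved by at most $\tau$, the error is $O(1/n+\tau)$. Both terms are optimal (Theorems 3.2 and 3.3).
4. With unknown slopes, exactly $d$ parameters are learned more slowly, and we determine their minimax rate (Theorem 3.5).

**Organization.** Section 2 treats identifiability. Section 3 presents the estimator, the inverse bound and the rates. Section 4 discusses the results. All proofs are in the appendices.

**Notation.** We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms of points and of parameters, and $\mathbb B_R$ for the closed ball of radius $R$ about the origin. Lebesgue measure is $\operatorname{vol}$, and $\dim\emptyset=-1$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $\tau$.

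## 2 Identifiability and transversality theory

Since $\sigma_a^{-1}(t)=-a^{-1}\sigma_a(-t)$, the inverse of (1) is a network of the same kind. Hence $f^{-1}=A\circ g$, where $A$ is affine and the *encoder* $g=y^L$ is given by

$$y^0=x,\qquad h^\ell=W_\ell y^{\ell-1}+b_\ell,\qquad y^\ell_j=\sigma_{a_{\ell j}}(h^\ell_j),\qquad 1\le \ell\le L, \tag{2}$$

with invertible matrices $W_\ell$. A *unit* is a pair $u=(\ell,j)$. It has pre-activation $h_u=h^\ell_j$, slope $a_u\in(0,1)$ and *surface* $S_u=\{x:h_u(x)=0\}$. We put $S=\bigcup_uS_u$.

Multiplying a row of $(W_\ell,b_\ell)$ by a positive number can be compensated in the next layer, or in $A$. We therefore normalize the rows of every $W_\ell$ to unit length. A *relabeling* permutes the units within each layer. The vector $\theta$ collects all weights, biases and slopes except the last slopes $a_L=(a_{Lj})_{j\le d}$. The surfaces depend only on $\theta$.

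Let $p$ be the density of $Y=g(X)$, which we call the prior from now on. By a change of variables, $X$ has density $q$ with

$$\log q(x)=\underbrace{\log p(g(x))+\sum_\ell\log|\det W_\ell|}_{\psi(x)}+\sum_u(\log a_u)\,1\{h_u(x)<0\}. \tag{3}$$

The function $\psi$ is continuous, so no prior can imitate the jumps of the last sum. The next condition ensures that these jumps can be attributed to individual units.

**Definition 2.1.** A network is *transversal* if the following hold.

- **A1.** The matrices $W_2,\dots,W_L$ have no zero entry.
- **A2.** For distinct units, $\dim(S_u\cap S_v)\le d-2$ and $\dim(S_u\cap S_v\cap S_w)\le d-3$.

We consider four *families* of networks. The slopes are either all free or all equal to a known $a$. The biases are either all free or, when $d\ge3$, all zero. "Almost every" refers to Lebesgue measure on the free parameters before normalization.

**Proposition 2.2.** In each family and for each depth, almost every network is transversal.

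**Theorem 2.3.** Let two networks of depths $L$ and $L'$, with continuous positive priors, generate the same distribution. Assume one of the following.

(a) Both networks are transversal.

(b) Both belong to the same family, $L'\le L$, and the first lies outside a null set that depends only on the family and on $L$.

Then $L=L'$ and, after a relabeling, all weights, biases and slopes coincide, as do the priors. In particular, the two generators differ by an affine map of the latent space.

Some restriction on the second network is necessary, and so is the exceptional set.

**Example 2.4.** Up to affine maps, $E(x)=(\sigma_{a^2}(x_1),x_2,\dots,x_d)$ is a network of depth two with slope $a$, and so is $E^{-1}$. Let $T$ be the linear map that adds the first coordinate to the second. Then

$$V(x)=E^{-1}\circ T\circ E(x)=(x_1,\;x_2+\sigma_{a^2}(x_1),\;x_3,\dots,x_d)$$

has depth four, preserves volume and is not affine. For every encoder $g$ and prior $p$, the pair $(V\circ g,\;p\circ V^{-1})$ generates the same law as $(g,p)$. The identity is also a network of depth four, so identifiability can fail at equal depths.

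**Corollary 2.5 (nonlinear ICA).** In Theorem 2.3, suppose that both latent vectors in (1) have independent coordinates of finite variance, at most one of which is Gaussian. Then the generators differ only by a permutation, scaling and shift of the latent coordinates.

Indeed, Theorem 2.3 makes one latent vector an invertible affine image of the other. An invertible linear map that preserves the independence of such coordinates is a scaled permutation [3].

## 3 Convergence rates of parameter estimation

### 3.1 MLE for the invertible generator

We assume that all slopes lie in a known interval $[\underline a,\overline a]\subset(0,1)$. The estimator searches over a set $\Theta$, and the true parameter $\theta^*$ lies in $\Theta_0\subset\Theta$. We treat two settings.

- **Unknown depth.** $\Theta_0=\Theta$ is a finite union of compact sets of transversal networks, possibly of different depths.
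- **Unconstrained search.** $\Theta$ is any compact set of networks of one family and one depth, transversal or not. Here $\Theta_0=\{\theta^*\}$, with $\theta^*$ outside the null set of Theorem 2.3(b).

The prior belongs to a class $\mathcal P$, on which we impose a single condition.

- **A3.** The functions $\log p$, $p\in\mathcal P$, are uniformly bounded and equicontinuous on every compact set.

The modulus of continuity is arbitrary, so the entropy of $\mathcal P$ may grow arbitrarily fast. There is no condition on the tails.

Fix a window $\mathbb B=\mathbb B_R$. Let $\Psi$ be the closure in $C(\mathbb B)$ of the functions $\psi$ in (3), taken over $p\in\mathcal P$, $\theta\in\Theta$ and all admissible $a_L$. It is compact by the Arzelà–Ascoli theorem. Let $\Xi$ be the set of triples $\xi=(\theta,\kappa,\psi)$ with $\theta\in\Theta$, $\psi\in\Psi$, and one number $\kappa_u\in[\log\underline a,\log\overline a]$ for each unit. Define

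$$q_\xi(x)=\exp\Big(\psi(x)+\sum_u\kappa_u1\{h^\theta_u(x)<0\}\Big),\qquad x\in\mathbb B. \tag{4}$$

By (3), the true density equals $q_{\xi^*}$ on $\mathbb B$ for some $\xi^*=(\theta^*,\kappa^*,\psi^*)\in\Xi$. Note that (4) treats the jump sizes as nuisance parameters, separate from the slopes in $\theta$.

Let $X_1,\dots,X_n$ be i.i.d. from the model. We observe points $\tilde X_i$ with $|\tilde X_i-X_i|\le\tau$. The displacements may depend on the whole sample, and $\tau=0$ is the noiseless case. The estimator maximizes the likelihood on the window, in its form for unnormalized densities:

$$(\hat\theta,\hat\kappa,\hat\psi)\in\arg\max_{\xi\in\Xi}\mathcal L_n(\xi),\qquad \mathcal L_n(\xi)=\frac1n\sum_{i:\tilde X_i\in\mathbb B}\log q_\xi(\tilde X_i)-\int_{\mathbb B}q_\xi. \tag{5}$$

Since $\kappa_u<0$, the criterion is upper semicontinuous and the maximum is attained. The estimator does not use $\tau$.

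We measure the error by

$$\rho(\theta,\theta')=\min\Big\{1,\ \min_\pi\|\pi\theta-\theta'\|\Big\},$$

where $\pi$ ranges over relabelings. We set $\rho=1$ when the depths differ.

### 3.2 Inverse bound

**Theorem 3.1.** In either setting there is $R_0=R_0(\Theta,\Theta_0)$ with the following property. For every $R\ge R_0$ and every $\mathcal P$ satisfying A3, there is $c>0$ such that

$$\int_{\mathbb B}\big(\sqrt{q_\xi}-\sqrt{q_{\xi^*}}\big)^2\ge c\,\rho(\theta,\theta^*)$$

for all $\xi,\xi^*\in\Xi$ with $\theta^*\in\Theta_0$.

In a regular model the right side would be $\rho^2$. Even so, combining Theorem 3.1 with a rate for density estimation gives a bound that deteriorates as $\mathcal P$ grows. The next result avoids this loss.

### 3.3 Parameter learning rates

**Theorem 3.2.** In either setting, assume A3 and $R\ge R_0$. There are $C,c>0$ such that, for all $\theta^*\in\Theta_0$, all admissible $a_L$, all $p\in\mathcal P$, and all $n\ge1$, $\tau\ge0$ and $t>0$,

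$$\mathbb P\Big(\rho(\hat\theta,\theta^*)>C\tau+\frac tn\Big)\le Ce^{-ct}.$$

In particular, $\mathbb E\rho(\hat\theta,\theta^*)\le C(1/n+\tau)$.

**Proof sketch.** We compare the maximizer with $(\theta^*,\hat\kappa,\hat\psi)$, keeping the estimated nuisance fixed. The two densities differ only between the estimated and the true surfaces, on a set whose volume is of order $r=\|\hat\theta-\theta^*\|$. The expected loss of likelihood is also of order $r$. An error of size $\eta$ in the nuisance changes this loss by only $O(\eta r)$, so consistency of the nuisance suffices. The sampling fluctuation is of order $\sqrt{r/n}$, and it can offset the loss only when $r=O(1/n)$. The full proof is in Appendix B.2.

**Theorem 3.3.** Let the prior be standard Gaussian, and let both the prior and $a_L$ be known.

(a) If $\Theta$ contains a nonconstant continuous path, then for $\tau=0$ every estimator satisfies $\sup_{\theta^*\in\Theta}\mathbb E\rho(\hat\theta,\theta^*)\ge c/n$.

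(b) If the biases are free and $\Theta$ has an interior point in its family, then for $\tau\le1$ the supremum over $\theta^*$ and over the displacements is at least $c(1/n+\tau)$.

Thus knowing the prior would not improve the rate. When the slopes are known, $\theta$ determines the encoder, and the latent variables inherit the same rate.

**Corollary 3.4.** In Theorem 3.2, let the slopes be known and $\tau=0$. Let $\hat g$ be the estimated encoder. There are permutation matrices $\Pi_n$ such that

$$\sup_x\frac{|\hat g(x)-\Pi_ng(x)|}{1+|g(x)|}=O_P(1/n).$$

If $\mathbb E|Y|^k<\infty$, then the sample moments of order at most $k$ of $(\hat g(X_i))_{i\le n}$ and of $(\Pi_nY_i)_{i\le n}$ differ by $O_P(1/n)$.

Consequently, a smooth function of the sample moments, such as a regular cumulant-based linear ICA estimator, has the same $\sqrt n$-limit law whether it is applied to the estimated or to the true latent variables, once the labels are matched.

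### 3.4 Learning rates for the last slopes

When the slopes are unknown, those of layers $1,\dots,L-1$ are part of $\theta$ and are learned at rate $1/n$. The last slopes bend no surface, and they can be seen only through the sizes of the jumps.

Let $\bar\rho$ be the analogue of $\rho$ for the full parameter $(\theta,a_L)$. For $\beta>0$, let $\mathcal P_\beta$ be the class of densities with $\|\log p\|_{C^\beta(\mathbb B_r)}\le Mr^2$ for all $r\ge1$.

**Theorem 3.5.** In either setting, let $\underline a<\overline a$ and $\tau=0$, and let $M$ be sufficiently large. The minimax risk in $\bar\rho$ over $\theta^*\in\Theta_0$, $a_L\in[\underline a,\overline a]^d$ and $p\in\mathcal P_\beta$ is of exact order $n^{-\beta/(2\beta+1)}$.

The last slopes act on one coordinate at a time. So even here, $Y$ is recovered at rate $1/n$ up to a permutation and an increasing transformation of each coordinate.

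## 4 Discussion

For invertible leaky ReLU generators, affine identifiability needs neither side information nor a model for the prior. With known slopes, the nonlinear part of the generator is learned at rate $1/n$, faster than the $n^{-1/2}$ rate of regular parametric problems. This also bears on simulation studies. With such a mixing network and a continuous positive latent density, the unlabeled data already determine the nonlinearity, whatever auxiliary structure a method is designed to exploit.

The results have limits. All layers have width $d$. The constants come from compactness and are not explicit in $d$, $L$ or $\mathcal P$. The criterion (5) is discontinuous, and we make no claim that it can be maximized efficiently. Our noise result concerns bounded displacements, and the optimal rate under independent noise of a known law is left open.

## Appendix A. Proofs of Section 2

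### A.1 Proof of Proposition 2.2

An activation pattern is a sequence of diagonal matrices $D_\ell$ whose $j$th entry is $1$ or $a_{\ell j}$. It defines affine maps

$$H_1(x)=W_1x+b_1,\qquad H_{\ell+1}=W_{\ell+1}D_\ell H_\ell+b_{\ell+1}.$$

The space $\mathbb R^d$ is covered by polyhedra, one for each pattern, on which $h^\ell=H_\ell$ for all $\ell$. If $k$ affine functions are linearly independent, their common zero set is empty or has dimension $d-k$. Hence A2 holds if, for every pattern, any two or three of the $Ld$ coordinate functions of $H_1,\dots,H_L$ are linearly independent.

Fix the slopes and a pattern. As the weights and biases vary, $(H_1,\dots,H_L)$ ranges over all tuples of invertible affine maps. Without biases, it ranges over all tuples of invertible linear maps. In either case the coordinate functions lie in a space of dimension at least three, and they can be put in general position. So the Gram determinant of the coefficient vectors of any two or three of them is a nonzero polynomial.

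Let $Q$ be the product of all these determinants and of all weight entries. It is a polynomial with rational coefficients, and it is nonzero for each fixed choice of slopes. Every network with $Q\ne0$ is transversal. ∎

### A.2 Geometry of the surfaces

Each $h^\ell$ is a piecewise affine homeomorphism of $\mathbb R^d$. Thus $S_u$ is a closed polyhedral set homeomorphic to $\mathbb R^{d-1}$, and $h_u$ takes both signs near each point of $S_u$. If no unit in a layer before $\ell$ vanishes at $x$, then $h^\ell$ is affine near $x$.

Call a point of $S_u$ *simple* if it lies on no other surface. Under A2, simple points are dense in $S_u$.

Now assume A1 and A2. Let $u$ be a unit of layer $\ell+1$ with row $(w,b)$, and let $v=(\ell,k)$. In the coordinates $y^\ell$, the surfaces $S_u$ and $S_v$ are nonparallel hyperplanes, so $\dim(S_u\cap S_v)=d-2$. By A2, this intersection contains a point on no other surface. We call it a *crossing* of $u$ and $v$. Near a crossing, $t=h^\ell(x)$ is an affine coordinate system, and

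$$h_u=w_k\sigma_{a_v}(t_k)+\sum_{j\ne k}c_jw_jt_j+b,\qquad c_j\in\{1,a_{\ell j}\}. \tag{6}$$

So $S_u$ has one flat piece in $\{t_k>0\}$ and one in $\{t_k<0\}$. Let $\phi^+$ and $\phi^-$ be the coefficient vectors of these pieces in the coordinates $t$, with index $0$ for the constant term. For any $j\notin\{0,k\}$, and with $c_k=1$,

$$a_v=\frac{\phi^-_k/\phi^-_j}{\phi^+_k/\phi^+_j},\qquad (w,b)\ \propto\ (\phi^+_1/c_1,\dots,\phi^+_d/c_d,\ \phi^+_0). \tag{7}$$

Both formulas need $\phi^\pm$ only up to scale.

**Lemma A.1.** Consider a network satisfying A1 and A2, with arbitrary positive slopes and possibly unnormalized rows. Suppose that each of the layers $1,\dots,L-1$ has a slope different from one. Then every hyperplane $\mathcal H\subset S$ is the surface of a first-layer unit.

*Proof.* Let $N$ be the union of the triple intersections. It has codimension at least two in $\mathcal H$, so $\mathcal H\setminus N$ is connected and dense in $\mathcal H$.

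We claim that each $x\in\mathcal H\setminus N$ has a neighborhood in $\mathcal H$ contained in a single surface. This is clear if only one unit vanishes at $x$. Otherwise exactly two units $u,v$ vanish there, and we may assume that the layer of $v$ is not later than that of $u$. Then $h_v$ is affine near $x$. On a small neighborhood of $x$ in $\mathcal H$, it either vanishes identically or has a nowhere dense zero set. In the second case the neighborhood lies in the closed set $S_u$. This proves the claim.

By A2 the surface in the claim is unique. It is therefore locally constant in $x$, hence constant, and so $\mathcal H\subset S_u$ for a single $u$. By invariance of domain, $\mathcal H$ is open in $S_u$. It is also closed, so $\mathcal H=S_u$.

Suppose that $u$ is not in the first layer. Choose $v$ in the preceding layer with $a_v\ne1$. By (6), $S_u$ contains open pieces of two different hyperplanes, a contradiction. ∎

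**Lemma A.2.** Let two transversal networks of depths $L,L'$ satisfy $S\subset S'$. Then $L\le L'$. After a relabeling, $(W_\ell,b_\ell,a_\ell)=(W'_\ell,b'_\ell,a'_\ell)$ for $\ell<L$, and the rows of $(W_L,b_L)$ and $(W'_L,b'_L)$ agree up to sign.

*Proof.* We use induction on $L$. By Lemma A.1, the $d$ first-layer hyperplanes of the first network are those of the second. After a relabeling, $h'_{1j}=\pm h_{1j}$ for every $j$. This settles the case $L=1$.

Let $L\ge2$, and use $y=y^1(x)$ as the coordinate system. The first-layer outputs of the second network are $e_j\sigma_{r_j}(y_j)$, where

$$(e_j,r_j)=\begin{cases}(1,\ a'_{1j}/a_{1j})&\text{if }h'_{1j}=h_{1j},\\ \big(-a'_{1j},\ 1/(a_{1j}a'_{1j})\big)&\text{if }h'_{1j}=-h_{1j}.\end{cases}$$

As a function of $y$, the second network therefore has first pre-activation $y$ and first slopes $r_j$, with the factors $e_j$ absorbed into the next layer. It still satisfies A1 and A2, because its surfaces are the images $y^1(S'_u)$.

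The union of these surfaces contains the second-layer surfaces of the first network. In the coordinates $y$ these are hyperplanes, and by A1 they are not coordinate hyperplanes. Hence $L'\ge2$, and Lemma A.1 forces $r_j=1$ for all $j$. Since $a_{1j}a'_{1j}<1$, all signs are positive and $a'_{1j}=a_{1j}$. The two first layers thus coincide.

Delete this common layer. The remaining networks are transversal. Let $\tilde S$ and $\tilde S'$ be the unions of their surfaces. Then $\tilde S$ is covered by $\tilde S'$ and the coordinate hyperplanes. By A2, the points of $\tilde S$ off the coordinate hyperplanes are dense in $\tilde S$. Since $\tilde S'$ is closed, $\tilde S\subset\tilde S'$, and the induction hypothesis applies. ∎

### A.3 Degenerate competitors

Fix a family. Let $\mathbb K=\mathbb Q(a)$ if the slope is known, and $\mathbb K=\mathbb Q$ otherwise. In this subsection only, rescale the rows by positive factors so that the first nonzero entry of each row of each $W_\ell$ is $\pm1$. Let $m_L$ be the number of remaining free coordinates of $\theta$. It is strictly increasing in $L$.

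Call a network *generic* if these $m_L$ numbers are algebraically independent over $\mathbb K$. They are then nonzero, so the entries $\pm1$ lie in the first columns. The null set in Theorem 2.3(b) is the set of nongeneric networks.

**Lemma A.3.**

(i) Almost every network is generic.

(ii) Every generic network is transversal.

(iii) Let a generic network of depth $L$ satisfy $S\subset S'$, where $S'$ belongs to a network of the same family and of depth $L'\le L$. Then $L'=L$ and the second network is generic.

*Proof.* (i) Since $\mathbb K$ is countable, the $m_L+Ld$ unnormalized free coordinates of $\theta$ are algebraically independent almost everywhere. They are rational functions of the $m_L$ normalized coordinates and the $Ld$ scale factors. So these $m_L+Ld$ numbers are algebraically independent too.

(ii) The zero set of $Q$ is invariant under rescaling. Consider the slice of parameter space on which the first columns equal prescribed signs. Its rescalings fill an open set, so $Q$ restricts to a nonzero polynomial over $\mathbb K$ on this slice. This polynomial cannot vanish at a generic point.

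(iii) Let $\mathbb F$ be the field generated over $\mathbb K$ by the normalized coordinates of $\theta'$. The set $S'$ lies in finitely many hyperplanes defined over $\mathbb F$. Hence every $(d-1)$-dimensional flat piece of $S$ spans a hyperplane defined over $\mathbb F$. In particular, the entries of $(W_1,b_1)$ lie in $\mathbb F$.

Suppose that the weights and biases of layers $1,\dots,\ell$ and the slopes of layers $1,\dots,\ell-1$ lie in $\mathbb F$, where $\ell<L$. Then every affine piece of $h^\ell$ is defined over $\mathbb F$. Up to scale, so are the vectors $\phi^\pm$ at every crossing between layers $\ell+1$ and $\ell$. The first formula in (7) puts all slopes of layer $\ell$ in $\mathbb F$. The second then does the same for the normalized rows of layer $\ell+1$.

By induction, $\mathbb F$ contains all coordinates of $\theta$. Its transcendence degree over $\mathbb K$ is therefore at least $m_L$. But $\mathbb F$ has $m_{L'}\le m_L$ generators. So $L'=L$ and the generators are algebraically independent. ∎

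### A.4 Proof of Theorem 2.3

We first record a lemma in the generality needed in Appendix B.

**Lemma A.4.** Let two functions of the form (4), with continuous $\psi,\psi'$ and negative $\kappa_u,\kappa'_u$, agree almost everywhere on an open set $O$. Suppose that $\theta$ is transversal.

(i) Then $S(\theta)\cap O\subset S(\theta')$.

(ii) Suppose also that $\theta'$ equals $\theta$ up to the signs of the last-layer rows, and that $O$ contains a simple point of every $S_u(\theta)$. Then $\theta'=\theta$, $\kappa'=\kappa$, and $\psi'=\psi$ on $O$.

*Proof.* Near a simple point of $S_u$, the function $\log q_\xi$ is a continuous function plus $\kappa_u1\{h_u<0\}$, where $h_u$ is affine and nonconstant. It cannot agree almost everywhere with a continuous function. Since $\log q_{\xi'}$ is continuous off $S(\theta')$, every simple point in $O$ belongs to $S(\theta')$. Simple points are dense, and (i) follows.

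For (ii), compare the jumps at a simple point of $S_u$. If $h'_u=-h_u$, we get $\kappa_u=-\kappa'_u$, which is impossible. So $h'_u=h_u$ and $\kappa'_u=\kappa_u$. The continuous parts then agree. ∎

We now prove the theorem. Under (a), Lemma A.4(i) gives $S=S'$. Lemma A.2 gives $L=L'$ and, after a relabeling, equality of $\theta$ and $\theta'$ up to the last signs. Lemma A.4(ii), with $\kappa_u=\log a_u$, fixes these signs and the last slopes. The encoders coincide, and hence so do the priors.

Under (b), the first network is transversal by Lemma A.3(ii), so Lemma A.4(i) gives $S\subset S'$. By Lemma A.3, the second network is generic and therefore transversal. Case (a) applies. ∎

## Appendix B. Proofs of Section 3

On a compact set of networks of one depth, the maps $h^\ell$ and $y^\ell$ are uniformly bi-Lipschitz. Induction over the layers gives

$$|h_u^\theta(x)-h_u^{\theta'}(x')|\le C\big(|x-x'|+(1+|x|)\|\theta-\theta'\|\big). \tag{8}$$

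The change of variables $t=h^\ell(x)$ gives

$$\operatorname{vol}\{x\in\mathbb B_k:|h_u^\theta(x)|\le s\}\le Csk^{d-1},\qquad k\ge1,\ s>0. \tag{9}$$

Let $\Xi_0$ be the set of triples in $\Xi$ with $\theta\in\Theta_0$. For triples of equal depth, put

$$\|\xi-\xi'\|=\max\{\|\theta-\theta'\|,\ \|\kappa-\kappa'\|,\ \|\psi-\psi'\|_\infty\}.$$

### B.1 Proof of Theorem 3.1

**Step 1 – Local reconstruction.** Fix $\theta^\circ\in\Theta_0$. Choose a simple point on each first-layer surface. For each unit $u$ of a later layer and each unit $v$ of the preceding layer, choose two simple points of $S_u$ near a crossing of $u$ and $v$, one on each side of $S_v$. Call the chosen points $x_i$ and their units $u_i$.

There are closed balls $O_i$ centered at $x_i$, and a neighborhood $U$ of $\theta^\circ$, such that for $\theta\in U$ no unit other than $u_i$ vanishes on $O_i$. Then $h^\theta_{u_i}$ is affine on $O_i$. Let $\alpha_i(\theta)$ be this affine function divided by the length of its gradient.

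The functions $\alpha_i(\theta)$ determine $\theta$ layer by layer. For first-layer units they are the rows themselves. Once the parameters of $h^\ell$ are known, we express the relevant $\alpha_i$ in the coordinates $t=h^\ell(x)$. This gives positive multiples of the vectors $\phi^\pm$. Formula (7) then gives the slopes of layer $\ell$ and the normalized rows of layer $\ell+1$.

By A1, all these operations are smooth near their values at $\theta^\circ$. After shrinking $U$, we obtain

$$\|\theta-\theta'\|\le C\max_i\|\alpha_i(\theta)-\alpha_i(\theta')\|,\qquad\theta,\theta'\in U. \tag{10}$$

**Step 2 – From parameters to volume.** In the hyperplane $\{\alpha_i(\theta^\circ)=0\}$, consider the disc centered at $x_i$ with half the radius of $O_i$. If $U$ is small, each hyperplane $\{\alpha_i(\theta)=0\}$ is the graph of an affine function over this disc, and the graph stays in $O_i$.

The volume between two such graphs is the $L^1$ distance between the two affine functions. Norms on affine functions are equivalent, and $\alpha_i$ depends smoothly on the graph. So this volume is at least $c\|\alpha_i(\theta)-\alpha_i(\theta')\|$. Between the graphs, only the unit $u_i$ has different signs under $\theta$ and $\theta'$.

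Cover $\Theta_0$ by finitely many such neighborhoods. Take $R_1$ so large that all the associated balls lie in the interior of $\mathbb B_{R_1}$. Let $G(\theta,\theta^*)$ be the set of points of $\mathbb B_{R_1}$ at which exactly one of the indicators $1\{h_u<0\}$ differs between $\theta$ and $\theta^*$. By (10), there are $\eta_0,c>0$ such that

$$\operatorname{vol}G(\theta,\theta^*)\ge c\|\theta-\theta^*\|\qquad\text{whenever }\theta^*\in\Theta_0\text{ and }\|\theta-\theta^*\|\le\eta_0. \tag{11}$$

Moreover, for $\theta^*\in\Theta_0$, each $S_u(\theta^*)$ has a simple point in the interior of $\mathbb B_{R_1}$.

**Step 3 – Identifiability on a window.** We claim that there is $R_0\ge R_1$, depending only on $\Theta$ and $\Theta_0$, with the following property. If $R\ge R_0$, $\xi\in\Xi$, $\xi^*\in\Xi_0$, and $q_\xi=q_{\xi^*}$ almost everywhere on $\mathbb B_R$, then $\xi=\xi^*$ after a relabeling.

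By Lemma A.4(ii), it suffices to show that $\theta$ equals $\theta^*$ up to a relabeling and last-layer signs. Suppose that this fails for pairs $(\theta_k,\theta_k^*)$ and radii $R_k\to\infty$, with arbitrary continuous nuisance functions. Passing to a subsequence, assume that $\theta_k^*\to\theta^\circ\in\Theta_0$ and $\theta_k\to\theta^\bullet\in\Theta$.

Each $h_u^{\theta^\circ}$ takes both signs near its zeros. Hence every point of $S(\theta^\circ)$ is a limit of points of $S(\theta_k^*)$. By Lemma A.4(i), these points eventually lie in $S(\theta_k)$. Therefore $S(\theta^\circ)\subset S(\theta^\bullet)$.

In the setting of unknown depth, all networks are transversal, and the same argument gives the reverse inclusion. In the setting of unconstrained search, the depths agree and $\theta^\bullet$ is transversal by Lemma A.3. In both settings, Lemma A.2 shows that $\theta^\bullet$ equals $\theta^\circ$ up to a relabeling and last-layer signs.

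Apply that transformation to $\theta_k$, so that $\theta_k\to\theta^\circ$. For large $k$, both $\theta_k$ and $\theta_k^*$ lie in the neighborhood $U$ of Step 1, and all the balls $O_i$ lie inside $\mathbb B_{R_k}$. The inclusion $S(\theta_k^*)\cap O_i\subset S(\theta_k)$ shows that $\alpha_i(\theta_k)$ and $\alpha_i(\theta_k^*)$ have the same zero set. They are normalized and close to each other, so they are equal. Now (10) gives $\theta_k=\theta_k^*$, a contradiction.

**Step 4 – Compactness.** Put $\Lambda(s)=e^s-1-s$ and

$$\mathcal D(\xi,\xi^*)=\int_{\mathbb B}q_{\xi^*}\,\Lambda(\log q_\xi-\log q_{\xi^*}).$$

The functions $\log q_\xi$ are uniformly bounded. So $\mathcal D$ is comparable, up to constant factors, to the integral in the theorem.

By (8) and (9), $\mathcal D$ is continuous on the compact set $\Xi\times\Xi_0$. By Step 3, it vanishes only when its arguments agree up to a relabeling. Hence for every $\eta>0$ there is $\gamma>0$ such that

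$$\mathcal D(\xi,\xi^*)<\gamma\quad\Longrightarrow\quad\text{the depths agree and }\|\xi-\xi^*\|\le\eta\text{ after a relabeling.} \tag{12}$$

Take $\eta\le\eta_0$ small. If $\|\xi-\xi^*\|\le\eta$, then on $G(\theta,\theta^*)$ we have

$$|\log q_\xi-\log q_{\xi^*}|\ge\log(1/\overline a)-C\eta\ge\tfrac12\log(1/\overline a).$$

In this case (11) gives $\mathcal D\ge c\rho$. If no relabeling is this close, then $\mathcal D\ge\gamma\ge\gamma\rho$. ∎

### B.2 Proof of Theorem 3.2

Let $P$ be the law of $X$. Let $P_n$ and $\tilde P_n$ be the empirical measures of $(X_i)$ and $(\tilde X_i)$. Write $q^*=q_{\xi^*}$ and $I_u^\theta=1_{\mathbb B}\,1\{h_u^\theta<0\}$. Throughout, $\theta$ ranges over $\Theta$ and its relabelings.

For $0<s\le1$, define the tube

$$\mathcal T(\theta,s)=\big\{x:\big||x|-R\big|\le s\big\}\cup\big\{x\in\mathbb B:\min_u|h_u^\theta(x)|\le C_0s\big\}.$$

By (8), we can choose $C_0$ so that the following holds. If $x\notin\mathcal T(\theta,s)$, $|x'-x|\le s$ and $\|\theta'-\theta\|\le s$, then

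$$1_{\mathbb B}(x')=1_{\mathbb B}(x)\qquad\text{and}\qquad I_u^{\theta'}(x')=I_u^\theta(x)\ \text{ for all }u. \tag{13}$$

By (9) and A3, both the volume and the $P$-measure of $\mathcal T(\theta,s)$ are at most $Cs$.

**Step 1 – Consistency.** Fix $\eta\le\min(\eta_0,1/2)$, to be chosen in Step 2, and let $\gamma$ be as in (12). Put $F_\xi=1_{\mathbb B}\log q_\xi$.

Take a finite $\epsilon$-net $(\xi_j)$ of $\Xi$. If $\|\xi-\xi_j\|\le\epsilon$ and $|x'-x|\le\epsilon$, then (13) and the equicontinuity of $\Psi$ give

$$|F_\xi(x')-F_{\xi_j}(x)|\le\delta(\epsilon)+C\,1_{\mathcal T(\theta_j,\epsilon)}(x),$$

where $\delta(\epsilon)\to0$ as $\epsilon\to0$. Choose $\epsilon=\tau_0$ small enough. Apply Hoeffding's inequality to the finitely many functions $F_{\xi_j}$ and $1_{\mathcal T(\theta_j,\epsilon)}$. For $\tau\le\tau_0$, we obtain

$$\sup_{\xi\in\Xi}|\tilde P_nF_\xi-PF_\xi|<\gamma/2$$

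with probability at least $1-Ce^{-cn}$.

We have the identity

$$\mathcal L_n(\xi^*)-\mathcal L_n(\xi)=\mathcal D(\xi,\xi^*)+(\tilde P_n-P)(F_{\xi^*}-F_\xi).$$

On the event above, it shows that $\mathcal D(\hat\xi,\xi^*)<\gamma$. By (12), we may relabel $\hat\xi$ so that $\|\hat\xi-\xi^*\|\le\eta$. We work on this event from now on.

**Step 2 – Removing the nuisance.** Put

$$\bar\xi=(\theta^*,\hat\kappa,\hat\psi)\in\Xi,\qquad\Delta=\sum_u\hat\kappa_u\big(I_u^{\hat\theta}-I_u^{\theta^*}\big),\qquad\hat r=\|\hat\theta-\theta^*\|.$$

Then $q_{\hat\xi}=q_{\bar\xi}e^\Delta$ on $\mathbb B$. Since $\hat\xi$ is a maximizer,

$$0\le\mathcal L_n(\hat\xi)-\mathcal L_n(\bar\xi)=(\tilde P_n-P)\Delta-\int_{\mathbb B}q^*\Lambda(\Delta)-\int_{\mathbb B}(q_{\bar\xi}-q^*)(e^\Delta-1). \tag{14}$$

On $G(\hat\theta,\theta^*)$ we have $|\Delta|\ge\log(1/\overline a)$. Since $\Lambda\ge0$ and $q^*$ is bounded below on $\mathbb B$, (11) shows that the first integral is at least $2c_1\hat r$. The constant $c_1>0$ does not depend on $\eta$.

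The functions $q_{\bar\xi}$ and $q^*$ have the same surfaces, so $\|q_{\bar\xi}-q^*\|_\infty\le C\eta$. Also, $\Delta$ is bounded and vanishes outside $\mathcal T(\theta^*,\hat r)$. The second integral is therefore at most $C\eta\hat r$ in absolute value.

Choose $\eta$ so that $C\eta\le c_1$. Since the $\hat\kappa_u$ are bounded, (14) gives a constant $c_2>0$ such that

$$\max_u\big|(\tilde P_n-P)(I_u^{\hat\theta}-I_u^{\theta^*})\big|\ge2c_2\hat r. \tag{15}$$

This inequality no longer involves the nuisance.

**Step 3 – Local fluctuations.** We claim that there is $C_1$ such that, for $r>0$ with $C_1\tau\le r\le1$,

$$\mathbb P\Big(\sup_{\|\theta-\theta^*\|\le r}\max_u\big|(\tilde P_n-P)(I_u^\theta-I_u^{\theta^*})\big|>c_2r\Big)\le Ce^{-cnr}. \tag{16}$$

Fix $\epsilon\in(0,1)$ and assume $\tau\le\epsilon r$. The parameter set in (16) has an $\epsilon r$-net $(\theta_j)$ whose size is bounded independently of $r$. Fix a unit $u$, and put

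$$f_\theta=I_u^\theta-I_u^{\theta^*},\qquad e_j=1_{\mathcal T(\theta_j,\epsilon r)}+1_{\mathcal T(\theta^*,\epsilon r)}.$$

If $\|\theta-\theta_j\|\le\epsilon r$ and $|x'-x|\le\tau$, then (13) gives $|f_\theta(x')-f_{\theta_j}(x)|\le e_j(x)$. Hence

$$|(\tilde P_n-P)f_\theta|\le|(P_n-P)f_{\theta_j}|+|(P_n-P)e_j|+2Pe_j.$$

We have $Pe_j\le C\epsilon r$. Choose $\epsilon$ so that $2Pe_j\le c_2r/3$, and set $C_1=1/\epsilon$.

The functions $f_{\theta_j}$ and $e_j$ are bounded by two and have second moments at most $Cr$. By Bernstein's inequality, each of the first two terms exceeds $c_2r/3$ with probability at most $2e^{-cnr}$. A union bound over $j$ and $u$ proves (16).

**Step 4 – Peeling.** By enlarging $C$, and because $\rho\le1$, we may assume that $1\le t\le n$ and $\tau\le\tau_0$. Put $r_k=2^k(C_1\tau+t/n)$.

If $\hat r>r_0$, then $r_k/2<\hat r\le r_k$ for some $k\ge1$, and $r_k\le2\eta\le1$. By (15), the event in (16) then occurs with $r=r_k$. Therefore

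$$\mathbb P\big(\rho(\hat\theta,\theta^*)>r_0\big)\le Ce^{-cn}+C\sum_{k\ge1}e^{-c2^kt}\le Ce^{-ct}.$$

Integrating over $t$ gives the bound on the expectation. ∎

### B.3 Proof of Theorem 3.3

We use Le Cam's two-point inequality [17, Chapter 2]. It states that if two parameters are at distance $\delta$ in a pseudometric, and the corresponding laws of the sample are within total variation $1/2$, then every estimator has risk at least $\delta/4$ at one of them.

The rows of an invertible matrix are distinct, so no nontrivial relabeling fixes a parameter $\theta$. It follows that $\rho(\theta,\theta')=\|\theta-\theta'\|$ for all $\theta'$ close to $\theta$.

(a) Fix $\theta$ on the path, and let $\delta=\|\theta'-\theta\|$ be small. With a Gaussian prior, both densities are at most $Ce^{-c|x|^2}$. At points where all activation signs agree, (3) and (8) show that the densities differ by at most $C\delta e^{-c|x|^2}$.

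The signs can disagree only where $|h_u^\theta(x)|\le C\delta(1+|x|)$ for some $u$. By (9), the part of this set in $\mathbb B_k$ has volume at most $C\delta k^d$. Summing over the shells $k-1\le|x|\le k$ shows that the two laws are within total variation $C\delta$. The laws of the samples are then within $Cn\delta$. Choose $\theta'$ on the path with $\delta=c/n$, for a small $c$.

(b) Let $\theta$ be an interior point, and let $z$ be a vector of length $c\tau$, with $c\le1$ small. Translating $X$ by $z$ replaces $b_1$ with $b_1-W_1z$. The new parameter lies in $\Theta$, at distance of order $\tau$ from $\theta$. An undisplaced sample from it has the same law as a sample from $\theta$ displaced by $z$. The risk is therefore at least $c\tau$. Combining this with (a) completes the proof. ∎

### B.4 Proof of Corollary 3.4

The event $\rho(\hat\theta,\theta^*)<1$ has probability tending to one. On this event, (8) and the bi-Lipschitz property of $g$ give

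$$|\hat g(x)-\Pi_ng(x)|\le C\rho\,(1+|g(x)|),$$

where $\Pi_n$ is the last-layer permutation of the best relabeling. The values of a fixed monomial of degree at most $k$ at $\hat g(X_i)$ and at $\Pi_nY_i$ thus differ by at most $C\rho(1+|Y_i|)^k$. Theorem 3.2 and the law of large numbers give both claims. ∎

### B.5 Proof of Theorem 3.5

**Upper bound.** Assume $n\ge2$. The class $\mathcal P_\beta$ satisfies A3, so Theorem 3.2 applies to $\hat\theta$. It remains to estimate each slope $a=a_{Lj}$.

Let $K$ be a Lipschitz function on $\mathbb R$, supported in $[0,1]$, with $\int K=1$ and $\int s^kK(s)\,ds=0$ for all integers $1\le k<\beta$. Let $\chi(z)=(1-|z|)_+$ on $\mathbb R^{d-1}$, and let $\omega=n^{-1/(2\beta+1)}$. Write $T_i$ and $\hat T_i$ for the true and estimated last pre-activations at $X_i$. Define

$$\hat m_\pm=\frac1{n\omega}\sum_{i=1}^nK(\pm\hat T_{ij}/\omega)\,\chi(\hat T_{i,-j}).$$

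Let $\hat a$ be the projection of $\hat m_-/\hat m_+$ onto $[\underline a,\overline a]$, with $\hat a=\underline a$ if $\hat m_+=0$.

Let $m_\pm$ be the same averages computed from $T_i$. Put

$$m(y)=\int p(y,z)\,\chi(\sigma^{-1}(z))\,dz,$$

where $y$ is the $j$th coordinate and $\sigma$ uses the other true last slopes. The function $m$ is uniformly $\beta$-Hölder on $[-1,1]$, and $m(0)\ge c$. Weighted by $\chi(T_{i,-j})$, the variable $T_{ij}$ has density $m(t)$ for $t>0$ and $a\,m(at)$ for $t<0$. Taylor expansion gives

$$\mathbb Em_+=m(0)+O(\omega^\beta),\qquad\mathbb Em_-=a\,m(0)+O(\omega^\beta).$$

Both variances are $O(1/(n\omega))=O(\omega^{2\beta})$.

Next we compare $\hat m_\pm$ with $m_\pm$. Write $\rho=\rho(\hat\theta,\theta^*)$. The event $\rho>\omega$ has probability at most $Ce^{-cn\omega}$, and the loss is bounded, so we may assume $\rho\le\omega$ and match the labels.

A summand of $\hat m_\pm$ or $m_\pm$ can be nonzero only if $X_i$ lies in a fixed ball. On that ball $|\hat T_i-T_i|\le C\rho$, so a nonzero summand also requires $|T_{ij}|\le C\omega$. Let $N$ be the fraction of observations that meet both conditions. By (9), $\mathbb EN^2\le C\omega^2$. The Lipschitz property gives

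$$|\hat m_\pm-m_\pm|\le C\rho N\omega^{-2}.$$

Since $\mathbb E\rho^2\le C/n^2$, the Cauchy–Schwarz inequality bounds the expectation of the right side by $C/(n\omega)=C\omega^{2\beta}$. Finally, because $m(0)\ge c$ and $\hat a$ is bounded,

$$|\hat a-a|\le C\big(|\hat m_+-m(0)|+|\hat m_--a\,m(0)|\big).$$

Thus $\mathbb E\bar\rho\le C\omega^\beta$.

**Lower bound.** Fix $\theta^*$ and all last slopes except the first. Let $\omega=c_0n^{-1/(2\beta+1)}$ with $c_0$ small, and let $s=\omega^\beta$. Let $\varphi$ be the standard normal density. Choose a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$.

Under the first hypothesis, the prior is standard Gaussian and $a_{L1}=a:=\underline a$. Under the second, $a_{L1}=a':=ae^s$, and the first factor of the Gaussian prior is replaced by $\varphi e^{w}/J$. Here $J$ is the normalizing constant and

$$w(y)=\zeta(y/\omega)\Big(-s+\tfrac12(1-e^{-2s})y^2\Big).$$

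For $y\le-\omega$ we have $\varphi(y)e^{w(y)}=e^{-s}\varphi(e^{-s}y)$.

The two densities of $h^L_1(X)$ are therefore as follows.

- For $t>0$, they are $\varphi(t)$ and $\varphi(t)/J$.
- For $t\le-\omega/a'$, they are $a\varphi(at)$ and $a\varphi(at)/J$.
- On the remaining interval, of length $O(\omega)$, their ratio is $(1+O(s))/J$.

It follows that $J=1+O(s\omega)$, and that the chi-square divergence between the two densities is $O(s^2\omega)=O(c_0^{2\beta+1}/n)$.

The other coordinates of $h^L(X)$ are independent of the first and have the same law under both hypotheses. The bijection $h^L$ is also the same. So for small $c_0$, the laws of the samples are within total variation $1/2$.

Both priors lie in $\mathcal P_\beta$ when $M$ is large, since $\|w\|_{C^\beta([-r,r])}\le Cs\omega^{-\beta}r^2=Cr^2$. For small $c_0$ we have $a'\le\overline a$, and the two parameters are at $\bar\rho$-distance of order $s$. Le Cam's inequality gives the lower bound $cn^{-\beta/(2\beta+1)}$. ∎
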